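\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Characterising proportional cost allocation in inventory models with exemptable ordering costs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Fiestras-Janeiro, Garc\'{\i}a-Jurado, Meca and Mosquera. It states that, on the family of all multi-firm EOQ problems with exemptable ordering costs, non-negativity, symmetry in the holding costs of the demands and non-manipulability single out the hd-proportional rule. We show that one merger followed by one split doubles any deviation from this rule while leaving the total cost unchanged. Since no deviation can exceed the total cost, there are none. The proof needs no auxiliary properties, rational approximations or functional equations. Together with Myerson's induction for balanced contributions, it also gives the same authors' characterisation of the Shapley-proportional rule for firms with several items.
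\end{abstract}

\section{Introduction}

\citet{Fiestras2024} studied Economic Order Quantity (EOQ) problems in which a supplier waives its ordering charge whenever an order reaches a given price. Firms save money by ordering together, and must then divide their joint cost. Those authors proposed the \emph{hd-proportional rule}, which charges each firm in proportion to its holding cost times its demand. Their main theorem characterises this rule by three properties: no firm pays a negative amount, firms for which that product is the same pay the same, and merging or splitting does not alter what a group pays. From it they deduced a characterisation of the \emph{Shapley-proportional rule}, for firms that order several items. Our aim is to prove both results, under the original hypotheses, by a simpler argument. We first review the closest work.

\citet{ONeill1982} introduced immunity to merging and splitting in bankruptcy problems and used it to characterise proportional division. \citet{deFrutos1999} and \citet{Moreno2006} studied this property further, and \citet{Mosquera2008} applied it to the inventory games of \citet{Meca2004}. When the sizes of the agents are rational, proportionality is easy to obtain by cutting all agents into pieces of one size; see, in related models, \citet{Chen2019} and \citet{Calleja2022}. The difficulty lies in arbitrary real sizes.

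We know of two earlier ways of handling real sizes. The first is approximation, which \citet{Fiestras2024} adapted from \citet{Moreno2006}. They derive two auxiliary properties in two lemmas. They then cut a two-firm problem into many equal pieces and a remainder, bound the payment of the remainder from both sides, pass to the limit, and extend the conclusion to more firms. The second way goes through Cauchy's functional equation, as in the general theory of \citet{Ju2007}. One represents payments by a function of individual and aggregate characteristics, proves that it is additive, and applies the theorem that an additive function bounded on an interval is linear.

Our proof needs neither the estimates of the first approach nor the representation and the linearity theorem of the second. It consists of one construction, which turns deviations $(y,-y)$ from the hd-proportional rule into deviations $(y,y,-2y)$. Its ingredients have precedents. Subtracting the linear solution and magnifying what is left is a classical device for Cauchy's equation (see \citealp{Aczel1966}, and \citealp{Hyers1941} for repeated doubling). Merging all firms but one, and splitting a copy of a smaller firm off a larger one, both occur at separate points of the appendix of \citet{Fiestras2024}. Our contribution is the observation that alternating these two operations already proves the theorem. We have not seen this argument elsewhere.

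The paper is organised as follows. Section \ref{sec:firms} describes the model with one item per firm and proves the main theorem. Section \ref{sec:items} treats firms with several items. Section \ref{sec:end} records two consequences of the proof.

\section{A problem with several firms}\label{sec:firms}

The models, rules and properties in this section and the next are those of \citet{Fiestras2024}. A \emph{multi-firm EOQ problem with exemptable ordering costs} is a tuple
$$P=(N,\{d_i\}_{i\in N},\{h_i\}_{i\in N},\{c_i\}_{i\in N},a,B),$$
where:
\begin{itemize}
\item $N$ is a non-empty finite set of firms.
\item $d_i,h_i,c_i>0$ are the demand rate, unit holding cost and unit acquisition cost of firm $i$.
\item $a>0$ is the charge per order, which is waived if the price of the order is at least $B>0$.
\end{itemize}
We denote by $\mathcal F$ the family of all such problems. Write $H_i=h_id_i$ and $C_i=c_id_i$, and call $(H_i,C_i)$ the \emph{data} of firm $i$. Any pair of positive numbers can be the data of a firm, as we see by taking $d_i=1$. For a non-empty $S\subseteq N$, put $H_S=\sum_{i\in S}H_i$ and $C_S=\sum_{i\in S}C_i$. The model assigns to $S$ the following cost per unit of time, which is that of its optimal joint ordering policy:
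\begin{equation}\label{eq:cost}
c^P(S)=\min\left\{\sqrt{2aH_S},\ \frac{BH_S}{2C_S}\right\}.
\end{equation}

\begin{definition}
An allocation rule $\varphi$ assigns to each $P\in\mathcal F$ a vector $\varphi(P)\in\mathbb R^N$ whose coordinates sum to the total cost $c^P(N)$. The hd-proportional rule is given by
$$\varphi^{hd}_i(P)=\frac{H_i}{H_N}\,c^P(N)\qquad\text{for all } i\in N.$$
\end{definition}

Take $i\in S\subseteq N$. We say that $P'$ arises from $P$ by \emph{merging} $S$ into $i$ if its set of firms is $(N\setminus S)\cup\{i\}$, firm $i$ has data $(H_S,C_S)$, and $a$, $B$ and the data of the other firms are as in $P$. In that case we also say that $P$ arises from $P'$ by \emph{splitting} $i$. These operations preserve $H_N$ and $C_N$, and hence the total cost. The properties required of a rule $\varphi$ are the following.

\bigskip\noindent
\textbf{Non-negativity:} $\varphi_i(P)\geq 0$ for all $P\in\mathcal F$ and $i\in N$.

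\bigskip\noindent
\textbf{Symmetry in the holding costs of the demands:} $\varphi_i(P)=\varphi_j(P)$ for all $P\in\mathcal F$ and $i,j\in N$ with $H_i=H_j$.

\bigskip\noindent
\textbf{Non-manipulability:} $\varphi_i(P')=\sum_{j\in S}\varphi_j(P)$ whenever $P'$ arises from $P$ by merging $S$ into $i$.

\begin{theorem}[\citealp{Fiestras2024}]\label{th:hd}
An allocation rule on $\mathcal F$ satisfies non-negativity, symmetry in the holding costs of the demands and non-manipulability if and only if it is $\varphi^{hd}$.
\end{theorem}

\begin{proof}
The rule $\varphi^{hd}$ multiplies each $H_i$ by a common positive factor that mergers do not change, so it has the three properties.

Let $\varphi$ also have them, and call $e_i(P)=\varphi_i(P)-\varphi^{hd}_i(P)$ the \emph{excess} of firm $i$ in $P$. Excesses sum to zero in every problem, coincide for firms with the same $H$, and add up when firms merge. Moreover, both rules charge amounts in $[0,c^P(N)]$, so
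\begin{equation}\label{eq:bound}
|e_i(P)|\leq c^P(N).
\end{equation}
Suppose that some firm has excess $x\neq0$ in some problem $P$.

\emph{Merge.} The other firms have total excess $-x$. Merge them into one. This gives a two-firm problem with excesses $-x$ and, since the sum is zero, $x$. As these differ, the two firms have different values of $H$. Call them $j$ and $k$, with $H_j<H_k$, and write their excesses as $y$ and $-y$ respectively, so that $|y|=|x|$.

\emph{Split.} Split $k$ into two firms with data $(H_j,\,C_k/2)$ and $(H_k-H_j,\,C_k/2)$. Their excesses add up to $-y$, so $j$ still has excess $y$. By symmetry, the first of the two also has excess $y$. Hence the second has excess $-2y$.

We have obtained an excess of absolute value $2|x|$ in a problem with the same total cost as $P$. Repeating the construction and using (\ref{eq:bound}) gives $2^n|x|\leq c^P(N)$ for every $n$, which is impossible. Thus $\varphi=\varphi^{hd}$.
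\end{proof}

The following example illustrates the construction.

\begin{example}
Take the three-firm problem in Section 4 of \citet{Fiestras2024}, for which $(H_1,H_2,H_3)=(160,340,600)$ and $c^P(N)\approx19.48$. Suppose that a symmetric and non-manipulable rule gives firm $1$ an excess of $1$. Table \ref{tab:rounds} shows four rounds of the proof. At the end, the firm with $H=740$ has a proportional share of about $13.11$ and an excess of $-16$, so the rule violates non-negativity.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
 & \multicolumn{2}{c}{After merging} & \multicolumn{2}{c}{After splitting}\\
Round & $H$ & Excesses & $H$ & Excesses\\
\midrule
1 & $(160,940)$ & $(1,-1)$ & $(160,160,780)$ & $(1,1,-2)$\\
2 & $(320,780)$ & $(2,-2)$ & $(320,320,460)$ & $(2,2,-4)$\\
3 & $(460,640)$ & $(-4,4)$ & $(460,460,180)$ & $(-4,-4,8)$\\
4 & $(180,920)$ & $(8,-8)$ & $(180,180,740)$ & $(8,8,-16)$\\
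\bottomrule
\end{tabular}
\caption{Doubling an excess at constant total cost.}\label{tab:rounds}
\end{table}

\section{A problem with several firms and items}\label{sec:items}

A \emph{multi-firm-item EOQ problem with exemptable ordering costs} $\Pi$ has the following parameters:
\begin{itemize}
\item $M$ is a non-empty finite set of firms.
\item $\{N_k\}_{k\in M}$ is a partition of a finite set $N$ of items, where $N_k$ contains the items of firm $k$.
\item $d_{ki},h_{ki},c_{ki}>0$ are the demand rate, unit holding cost and unit acquisition cost of $i\in N_k$.
\item $a,B>0$ are as before.
\end{itemize}
We denote by $\mathcal{FI}$ the family of all such problems. The data of firm $k$ are now
$$H_k=\sum_{i\in N_k}h_{ki}d_{ki},\qquad C_k=\sum_{i\in N_k}c_{ki}d_{ki}.$$
The total cost, the hd-proportional share of each firm, and mergers and splits of firms are defined from these data exactly as in Section \ref{sec:firms}. In particular, a merger prescribes the data of the resulting firms and places no other condition on their items. An \emph{allocation rule} $\varPhi$ assigns to each $\Pi\in\mathcal{FI}$ a vector $\varPhi(\Pi)\in\mathbb R^N$ whose coordinates sum to the total cost. Firm $k$ then pays $\varPhi_{[k]}(\Pi)=\sum_{i\in N_k}\varPhi_i(\Pi)$.

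We recall the value of \citet{Shapley1953}. For a game $(T,v)$ with $v(\emptyset)=0$, the equations $v(S)=\sum_{R\subseteq S}\Delta_v(R)$, for $S\subseteq T$, recursively determine numbers $\Delta_v(R)$. Each $\Delta_v(R)$ depends only on the values of $v$ on subsets of $R$. The Shapley value is
\begin{equation}\label{eq:sh}
SH_i(T,v)=\sum_{R\subseteq T:\ i\in R}\frac{\Delta_v(R)}{|R|},
\end{equation}
and its coordinates sum to $v(T)$.

\begin{definition}
For $k\in M$ and a non-empty $S\subseteq N_k$, let $c^{\Pi,k}(S)$ be the hd-proportional share of firm $k$ in the problem obtained from $\Pi$ by deleting the items in $N_k\setminus S$. Put $c^{\Pi,k}(\emptyset)=0$. The Shapley-proportional rule is given by $\varPhi^{sp}_i(\Pi)=SH_i(N_k,c^{\Pi,k})$ for all $k\in M$ and $i\in N_k$.
\end{definition}

The next four properties are required for all $\Pi\in\mathcal{FI}$. We write $\Pi_{-i}$ for $\Pi$ with item $i$ deleted.

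\bigskip\noindent
\textbf{Non-negativity for firms:} $\varPhi_{[k]}(\Pi)\geq0$ for all $k\in M$.

\bigskip\noindent
\textbf{Symmetry in the holding costs of the demands for firms:} $\varPhi_{[k]}(\Pi)=\varPhi_{[l]}(\Pi)$ for all $k,l\in M$ with $H_k=H_l$.

\bigskip\noindent
\textbf{Non-manipulability for firms:} $\varPhi_{[k]}(\Pi')=\sum_{l\in S}\varPhi_{[l]}(\Pi)$ whenever $\Pi'$ arises from $\Pi$ by merging $S\subseteq M$ into $k\in S$.

\bigskip\noindent
\textbf{Balanced contributions for items within each firm:} for all $k\in M$ and distinct $i,j\in N_k$,
\begin{equation}\label{eq:bc}
\varPhi_i(\Pi)-\varPhi_i(\Pi_{-j})=\varPhi_j(\Pi)-\varPhi_j(\Pi_{-i}).
\end{equation}

In the proof below, the doubling argument determines what each firm pays. The passage from firms to items is the argument of \citet{Myerson1980}, which \citet{Fiestras2024} also use, and we include it for completeness.

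\begin{theorem}[\citealp{Fiestras2024}]\label{th:sp}
An allocation rule on $\mathcal{FI}$ satisfies the four properties above if and only if it is $\varPhi^{sp}$.
\end{theorem}

\begin{proof}
The payment $\varPhi^{sp}_{[k]}(\Pi)=c^{\Pi,k}(N_k)$ is the hd-proportional share of firm $k$. Hence $\varPhi^{sp}$ is an allocation rule with the first three properties. Deleting an item of firm $k$ restricts the game $v=c^{\Pi,k}$ to the remaining items. By (\ref{eq:sh}), both sides of (\ref{eq:bc}) for $\varPhi^{sp}$ therefore equal $\sum_{\{i,j\}\subseteq R\subseteq N_k}\Delta_v(R)/|R|$.

Let $\varPhi$ also have the four properties. Put $D=\varPhi-\varPhi^{sp}$, and call $\sum_{i\in N_k}D_i(\Pi)$ the excess of firm $k$. Again, excesses sum to zero, coincide for firms with the same $H$, add up when firms merge, and are at most the total cost in absolute value. The merge and split steps in the proof of Theorem \ref{th:hd} thus apply unchanged, if we give each firm they create a single item with the prescribed data. So every excess is zero.

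We prove that $D_i(\Pi)=0$ for all $i\in N_k$ by induction on $|N_k|$. The case $|N_k|=1$ has just been settled. For $|N_k|>1$ and distinct $i,j\in N_k$, (\ref{eq:bc}) and the induction hypothesis give
$$D_i(\Pi)-D_j(\Pi)=D_i(\Pi_{-j})-D_j(\Pi_{-i})=0.$$
The numbers $D_i(\Pi)$, $i\in N_k$, are equal and sum to zero, so they all vanish.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We have derived both characterisations from the fact that a merger and a split double any excess. Two further conclusions can be read off from the proof of Theorem \ref{th:hd}.

First, every problem that it constructs has two or three firms. The theorem therefore remains true if rules and properties are restricted to problems with at most $m$ firms, for any fixed $m\geq3$. It fails for $m=2$, where equal division also has the three properties.

Second, non-negativity is used only to bound the excesses by a quantity that mergers and splits preserve; compare the role of boundedness in \citet{Ju2007}. In Theorem \ref{th:hd} it can thus be replaced by \emph{stability}, which asks that $\sum_{i\in S}\varphi_i(P)\leq c^P(S)$ for all non-empty $S\subseteq N$. Indeed, put $c^P(\emptyset)=0$ and $L=\sqrt{2aH_N}$. Stability and (\ref{eq:cost}) give
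$$-L\leq c^P(N)-c^P(N\setminus\{i\})\leq\varphi_i(P)\leq c^P(\{i\})\leq L,$$
so $|e_i(P)|\leq2L$, and this bound serves in place of (\ref{eq:bound}). Conversely, $\varphi^{hd}$ is stable, as \citet{Fiestras2024} showed, because $c^P(S)/H_S=\min\{\sqrt{2a/H_S},\,B/(2C_S)\}$ does not increase when $S$ grows.

\end{document}
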